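\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\uw}{\mathtt{uw}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Utilitarian Welfare of Fractional Hedonic Games on Unweighted Block Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Utilitarian Welfare on Unweighted Block Graphs: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In a fractional hedonic game, the vertices of a graph are divided into coalitions, and each vertex receives the average value of the members of its coalition. Maximizing the sum of these utilities, the utilitarian welfare, is NP-hard. Hanaka, Ikeyama, and Ono solved the problem on unweighted block graphs with $n$ vertices and maximum degree $\Delta$ in time $O(n\Delta^4)$, by a dynamic program with many states and cases. This paper gives a short, self-contained proof of their theorem. We show that in some optimal partition no two coalitions use edges of the same block. The problem thus becomes one of packing disjoint subtrees in a tree, and two recurrence relations solve it with $O(n\Delta)$ arithmetic operations. A separate short argument shows that $n^{O(\omega)}$ arithmetic operations suffice on undirected graphs of treewidth $\omega\ge1$ with arbitrary integer edge weights.
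\keywords{Fractional hedonic game \and block graphs \and subtree packing \and treewidth.}
\end{abstract}

\section{Introduction}

\subsection{Definition and motivation}
Hedonic games~\cite{DG} describe how agents form groups when each agent cares only about who is in its own group. In a \emph{fractional hedonic game}~\cite{ABB}, the agents are the vertices of a graph, and an edge weight tells how much one endpoint values the other. An agent's utility is the total value of the members of its coalition divided by the size of the coalition. We consider only \emph{symmetric} games, whose graphs are undirected. If moreover all weights are $1$, the game is \emph{simple} and the graph is unweighted.

The \emph{utilitarian welfare} of a partition is the sum of all utilities. In a simple symmetric game, each coalition contributes its average degree, so maximizing the welfare is a natural way to cluster a network. The problem is NP-hard, and exact polynomial-time algorithms are known for few graph classes.

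One such class is that of block graphs, in which cliques are glued together in a tree-like way. Hanaka, Ikeyama, and Ono~\cite[Theorems 1 and 2]{HIO} proved that an unweighted block graph has an optimal partition into cliques and stars, and that one can be found in time $O(n\Delta^4)$. Their algorithm records the role of each cut vertex, counts the child cut vertices left available to each block, and builds further tables for each choice of a star center and a leaf in a block. This takes more than a dozen recurrence relations, most of them with several cases. The aim of this paper is a proof that needs none of this bookkeeping.

\subsection{Our contribution}
We reprove the block graph theorem of~\cite{HIO}, with a better running time (Theorem~\ref{thm:block}). The proof has three steps.
\begin{enumerate}
\item Counting edges shows that cliques and stars suffice (Theorem~\ref{thm:char}). This replaces the analysis of diameters, bridges, and leaf blocks in~\cite{HIO}.
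\item One exchange shows that each block supplies edges to at most one coalition (Lemma~\ref{lem:one}). Hence the coalitions are \emph{node-disjoint} subtrees of the tree formed by the vertices and the blocks.
\item Disjoint subtrees can be packed optimally by giving each node a single price. One recurrence relation computes the price of a block, and another that of a vertex (Lemma~\ref{lem:rec}).
\end{enumerate}
The second step is the source of the simplification. Since a block is never shared, the algorithm need not remember how coalitions meet inside it.

Independently of this, Section~\ref{sec:tw} gives one short algorithm that covers the utilitarian results of~\cite{HIO} for both treewidth and vertex cover number. It runs in polynomial time on weighted graphs of bounded treewidth, a case left open in~\cite{HIO}. Table~\ref{tab} compares the bounds. We do not treat the results of~\cite{HIO} on egalitarian welfare.

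\begin{table}[tb]
\centering
\caption{Arithmetic operations for utilitarian welfare maximization on undirected graphs. Here $W$ is the largest absolute value of an edge weight.}
\label{tab}
\begin{tabular}{l|l||l|l}
\hline
graph class & weights & \cite{HIO} & this paper\\
\hline\hline
block graphs & unweighted & $O(n\Delta^4)$ & $O(n\Delta)$ [Thm.~\ref{thm:block}]\\
treewidth $\omega$ & integer & $(nW)^{O(\omega)}$ & $n^{O(\omega)}$ [Thm.~\ref{thm:tw}]\\
vertex cover number $\tau$ & integer & $n^{O(\tau)}$ & $n^{O(\tau)}$ [Thm.~\ref{thm:tw}, as $\omega\le\tau$]\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

\subsubsection{Complexity and algorithm}
Darlay, Brauner, and Moncel~\cite{DBM} studied the unweighted problem as dense graph partition. They proved that it is NP-hard and solved it on trees; see also~\cite{AGG,BFF}. It remains NP-hard on cubic graphs and on bipartite graphs~\cite{BCC}. Approximation algorithms for several welfare measures appear in~\cite{AGG,MHC}.

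The closest work is~\cite{HIO}, and the proof given there is the only earlier one of the block graph theorem that we know. The statement of Theorem~\ref{thm:char} and the idea of splitting coalitions are due to its authors. Our Lemma~\ref{lem:one} extends their Lemma~3, which uses the same kind of exchange for certain stars only. Fixing coalition sizes in advance, as we do in Section~\ref{sec:tw}, is the idea behind their vertex cover algorithm.

\subsubsection{Packing subtrees}
The price method of Lemma~\ref{lem:pack} is classical. It is the subtree packing algorithm of B\'ar\'any, Edmonds, and Wolsey~\cite{BEW}, and is closely related to Frank's algorithm for weighted independent sets in chordal graphs~\cite{Fra}; see also~\cite{AMW}. We include its short proof.

\subsubsection{Stability}
Optimal partitions also serve as the benchmark for the price of stability~\cite{BFF}. Recent work on this quantity describes optimal partitions of block split graphs~\cite{HIO2} and of triangle-free graphs~\cite{Bil}. The latter paper also splits an edge off a coalition, as we do in Theorem~\ref{thm:char}.

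\medskip
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:char} describes optimal partitions of block graphs, and Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:tw} deals with bounded treewidth.

\section{Preliminaries}\label{sec:pre}

\subsection{Definitions, terminologies, and notation}
Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices and maximum degree $\Delta\ge1$. For $C\subseteq V$, we write $G[C]=(C,E(C))$ for the induced subgraph. A \emph{star} with $\ell\ge0$ leaves is the graph $K_{1,\ell}$.

A \emph{block} is a maximal connected subgraph with no cut vertex, and we identify it with its vertex set. A graph is a \emph{block graph} if all its blocks are cliques. Let $\cB$ be the set of blocks of $G$. The \emph{vertex-block graph} $\cT$ has the nodes $V\cup\cB$, and joins $v$ to $B$ whenever $v\in B$. It is the usual block-cut tree with the non-cut vertices attached as leaves.

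We use the following elementary facts (see, e.g., \cite{Die}). Each edge lies in exactly one block, and a vertex outside a block has at most one neighbor in it. The blocks of a block graph are its maximal cliques, and its induced subgraphs are again block graphs. If $G$ is connected, then $\cT$ is a tree, and counting the edges of $\cT$ gives
\begin{equation}\label{eq:tree}
\sum_{B\in\cB}(|B|-1)=n-1.
\end{equation}

\subsection{Fractional hedonic game}
Each edge $\{u,v\}$ has an integer weight $w_{uv}$, which is $1$ everywhere except in Section~\ref{sec:tw}. A \emph{coalition structure} is a partition $\cC$ of $V$, and its parts are \emph{coalitions}. A vertex $v$ in a coalition $C$ has utility $\sum_{u:\{u,v\}\in E(C)}w_{uv}/|C|$. Adding up the utilities gives the \emph{utilitarian welfare}
\[
\uw(C)=\frac{2}{|C|}\sum_{\{u,v\}\in E(C)}w_{uv},\qquad \uw(\cC)=\sum_{C\in\cC}\uw(C).
\]
\textsc{Utilitarian Welfare Maximization} asks for an \emph{optimal} coalition structure, that is, one that maximizes $\uw(\cC)$. Two properties follow from the formula.

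\begin{property}\label{prop:val}
In an unweighted graph, a clique of size $k$ has welfare $k-1$, and a star with $\ell$ leaves has welfare $\varphi(\ell):=2\ell/(\ell+1)$. For $\ell\ge2$, we have $\varphi(\ell)-\varphi(\ell-1)=2/(\ell(\ell+1))\le1/3$.
\end{property}

\begin{property}\label{prop:conn}
If $G[C]$ is disconnected, then $\uw(C)$ is a convex combination of the welfares of its components. Hence we lose nothing by keeping the best component and making all other vertices of $C$ singletons.
\end{property}

\section{Maximizing utilitarian welfare on block graphs: Characterization}\label{sec:char}
We first determine the shape of the coalitions, and then how they meet the blocks.

\begin{theorem}[\cite{HIO}]\label{thm:char}
Every unweighted block graph has an optimal coalition structure all of whose coalitions induce cliques or stars.
\end{theorem}

\begin{proof}
Take an optimal coalition structure with as many coalitions as possible. Then splitting any coalition strictly decreases the welfare. Let $C$ be a coalition that is not a clique. By Property~\ref{prop:conn}, $G[C]$ is connected. Let $K$ be any maximum clique of $G[C]$, and let $k=|K|\ge2$. Summing over the blocks $B$ of $G[C]$ and applying \eqref{eq:tree} to $G[C]$, we get
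\[
2|E(C)|=\sum_B|B|(|B|-1)\le k(|C|-1),\qquad\text{so}\qquad \uw(C)<k.
\]
If $C\setminus K$ contained an edge, then $K$, this edge, and singletons would have welfare $(k-1)+1>\uw(C)$. Thus $C\setminus K$ is independent.

Suppose that $k\ge3$. Since $K$ is a block of $G[C]$, each vertex of $C\setminus K$ has at most one neighbor in $K$. Hence $2|E(C)|\le k(k-1)+2(|C|-k)\le(k-1)|C|$, that is, $\uw(C)\le\uw(K)$. Splitting $C$ into $K$ and singletons then loses nothing, a contradiction.

Therefore $k=2$, so $G[C]$ is a tree and $K$ can be any of its edges. A tree without two disjoint edges is a star. \qed
\end{proof}

\begin{lemma}\label{lem:one}
In a coalition structure as in Theorem~\ref{thm:char}, no block contains edges of two different coalitions.
\end{lemma}

\begin{proof}
Suppose that a block $B$ contains an edge of $G[C_1]$ and an edge of $G[C_2]$ for coalitions $C_1\ne C_2$. If $C_i$ is a clique, then $C_i\subseteq B$, and we put $K_i=C_i$. Otherwise $C_i$ is a star with at least two leaves, one of which lies in $B$. We split off this leaf as a singleton $K_i$, losing at most $1/3$ by Property~\ref{prop:val}. Now $K_1$ and $K_2$ are coalitions inside the clique $B$, and merging them gains exactly $1$. The welfare has grown by at least $1/3$, contrary to optimality. \qed
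\end{proof}

\section{Maximizing utilitarian welfare on block graphs: Algorithm}\label{sec:alg}
We now prove the main theorem.

\begin{theorem}\label{thm:block}
On unweighted block graphs, \textsc{Utilitarian Welfare Maximization} can be solved with $O(n\Delta)$ arithmetic operations. On a RAM with $\Theta(\log n)$-bit words, it can be solved exactly in time $O(n\Delta^2)$.
\end{theorem}

By Property~\ref{prop:conn}, we can treat the components separately, so let $G$ be connected with $n\ge2$. Root $\cT$ at any vertex of $G$, and write $\Ch(x)$ for the set of children of a node $x$. Every block has a parent and at least one child.

\subsection{Coalitions as subtrees}
A \emph{piece} is the node set $S$ of a subtree of $\cT$ of one of the following two kinds.
\begin{itemize}
\item A \emph{clique piece} consists of a block $B$ and a set $K\subseteq B$ of vertices. Its value is $\val(S)=|K|-1$. For convenience, $K$ may be empty.
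\item A \emph{star piece} consists of a vertex $v$, its \emph{center}, and $\ell\ge0$ \emph{legs} $(B_i,u_i)$. Here $B_1,\dots,B_\ell$ are distinct blocks containing $v$, and $u_i\in B_i\setminus\{v\}$. Its value is $\val(S)=\varphi(\ell)$.
\end{itemize}
A block with two of its vertices is of both kinds, and has value $1$ either way. A \emph{packing} is a family of pairwise disjoint pieces, and its value is the sum of their values.

\begin{lemma}\label{lem:equiv}
The maximum value of a packing equals the maximum welfare. For a packing of maximum value, the sets $S\cap V$ of its pieces, completed by singletons, form an optimal coalition structure.
\end{lemma}

\begin{proof}
The vertices of a piece $S$, if there are any, induce a clique or a star of welfare $\val(S)$. If there are none, then $\val(S)=-1$. So each packing gives a coalition structure whose welfare is at least its value.

Conversely, take the coalition structure of Theorem~\ref{thm:char}, and add to each non-singleton coalition $C$ the blocks that contain its edges. A clique gets one block. A star gets a different block for each leaf, since its leaves are nonadjacent. In both cases we obtain a piece of value $\uw(C)$. These pieces are disjoint by Lemma~\ref{lem:one}. \qed
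\end{proof}

\subsection{Recurrence relations: overview}
The \emph{top} of a piece is its node nearest to the root. We give each node $x$ a \emph{price} $p(x)$, from the leaves upward, and write $p(X)=\sum_{x\in X}p(x)$. The \emph{score} of a piece $S$ with top $x$ is $\val(S)-p(S\setminus\{x\})$, which involves only the prices of proper descendants of $x$. Define
\[
p(x)=\text{the maximum of $0$ and the scores of all pieces with top $x$}.
\]

\begin{lemma}[cf.\ \cite{BEW}]\label{lem:pack}
The following procedure finds a packing of maximum value, and this value is $p(V\cup\cB)$. Visit the nodes in order of depth, starting at the root. Whenever the current node $x$ is uncovered and $p(x)>0$, select a piece with top $x$ and score $p(x)$.
\end{lemma}

\begin{proof}
Prices are nonnegative, and $\val(S)\le p(S)$ for every piece $S$. So no packing has value above $p(V\cup\cB)$.

Suppose that a piece is selected at $x$. Every earlier piece is connected, has its top outside the subtree rooted at $x$, and misses $x$. It therefore misses this whole subtree, so the selected pieces are disjoint. Each of them satisfies $\val(S)=p(S)$, and they cover all nodes of positive price. Their values thus add up to $p(V\cup\cB)$. \qed
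\end{proof}

\subsection{Recurrence relations in the block nodes and the vertex nodes}
It remains to compute the prices. For a block $B$, put
\[
\kappa(B)=\sum_{u\in\Ch(B)}\max\{0,\,1-p(u)\},\qquad
\lambda(B)=p(B)+\min_{u\in\Ch(B)}p(u).
\]
Then $\kappa(B)$ is the maximum of $|K|-p(K)$ over all $K\subseteq\Ch(B)$, and $\lambda(B)$ is the price of a cheapest leg from the parent of $B$ down through $B$.

For a vertex $v$ with $d\ge0$ children, sort their $\lambda$-values as $\lambda_1\le\dots\le\lambda_d$, and put
\[
\sigma_j(v)=\max_{0\le\ell\le d}\bigl\{\varphi(\ell+j)-(\lambda_1+\dots+\lambda_\ell)\bigr\}\qquad(j=0,1).
\]
The value of a star piece depends only on its number of legs, and the cheapest $\ell$ downward legs at $v$ cost $\lambda_1+\dots+\lambda_\ell$. Hence, for a star piece with center $v$ and $j$ given legs through the parent of $v$, the best choice of downward legs makes the value minus the price of these downward legs equal to $\sigma_j(v)$.

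\begin{lemma}\label{lem:rec}
For every block $B$ and every vertex $v$,
\begin{align}
p(B)&=\max\Bigl\{0,\ \ \kappa(B)-1,\ \ \max_{\substack{u,u'\in\Ch(B)\\ u\ne u'}}\bigl(\sigma_1(u)-p(u)-p(u')\bigr)\Bigr\},\label{eq:B}\\
p(v)&=\max\Bigl\{\sigma_0(v),\ \max_{B\in\Ch(v)}\bigl(\kappa(B)-p(B)\bigr),\notag\\
&\hspace{9em}\max_{\substack{B\in\Ch(v)\\ u\in\Ch(B)}}\bigl(\sigma_1(u)-p(u)-p(B)\bigr)\Bigr\},\label{eq:v}
\end{align}
where a maximum over the empty set is $-\infty$.
\end{lemma}

\begin{proof}
A clique piece with top $B$ is $\{B\}\cup K$ for some $K\subseteq\Ch(B)$, and the best such score is $\kappa(B)-1$. A star piece with top $B$ has a center $u\in\Ch(B)$ and a leg $(B,u')$ with $u'\in\Ch(B)\setminus\{u\}$. Its other legs go downward from $u$, so the best score for given $u,u'$ is $\sigma_1(u)-p(u)-p(u')$. This proves \eqref{eq:B}.

Now consider the pieces with top $v$. For star pieces with center $v$, all legs go downward, and the best score is $\sigma_0(v)\ge0$. A clique piece is $\{v,B\}\cup K$ with $B\in\Ch(v)$ and $K\subseteq\Ch(B)$. It has value $|K|$, so the best score for given $B$ is $\kappa(B)-p(B)$. Every remaining piece is a star piece with a leg $(B,v)$, where $B\in\Ch(v)$ and the center $u$ is in $\Ch(B)$. The best score for given $B,u$ is $\sigma_1(u)-p(u)-p(B)$. This proves \eqref{eq:v}. \qed
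\end{proof}

For example, take a triangle $B=\{r,u,u'\}$ with two pendant vertices at the root $r$ and one at $u$. The positive prices are $p(u)=1$, $p(B)=1/3$, and $p(r)=4/3$. Their sum $8/3$ is attained by two stars with two leaves each, centered at $r$ and $u$.

\subsection{Complexity}
The blocks, and hence $\cT$, can be found in time $O(n+|E|)=O(n\Delta)$~\cite{HT}. We evaluate the formulas above from the leaves upward, record the maximizers, and run the procedure of Lemma~\ref{lem:pack}. By Lemma~\ref{lem:equiv}, this yields an optimal coalition structure.

The tree $\cT$ has fewer than $2n$ nodes by \eqref{eq:tree}, and each node has at most $\Delta$ children. A node with $d$ children and $g$ grandchildren takes $O(1+d^2+g)$ operations, including the sorting. Since $d$ and $g$ each sum to less than $2n$ over all nodes, the total is $O(n\Delta)$.

Apart from tabulating $\varphi(0),\dots,\varphi(\Delta+1)$, the algorithm only adds, subtracts, and compares. All prices lie in $[0,\Delta]$. After scaling by $(\Delta+2)!$, every number is therefore an integer of $O(\Delta\log n)$ bits, that is, $O(\Delta)$ words. Each operation then takes time $O(\Delta)$, and the scaled table of $\varphi$ takes time $O(\Delta^2)$. This completes the proof of Theorem~\ref{thm:block}. \qed

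\section{Graphs of bounded treewidth}\label{sec:tw}
This section is independent of Sections~\ref{sec:char} and~\ref{sec:alg}. The treewidth algorithm of~\cite{HIO} stores the total edge weight of each unfinished coalition, which makes it pseudopolynomial. We declare the final size of each coalition in advance instead, so that an edge can be credited at once.

\begin{theorem}\label{thm:tw}
On undirected graphs of treewidth $\omega\ge1$ with integer edge weights of absolute value at most $W$, \textsc{Utilitarian Welfare Maximization} can be solved with $n^{O(\omega)}$ arithmetic operations on integers of $O(n\log n+\log W)$ bits.
\end{theorem}

\begin{proof}
A nice tree decomposition of width $\omega$ with $O(\omega n)$ nodes and with empty bags at the root and the leaves can be computed in time $n^{O(\omega)}$~\cite{ACP,CFK}. Let $X_t$ be the bag of a node $t$, and let $V_t$ be the union of the bags in its subtree. Recall that no edge joins $V_t\setminus X_t$ to $V\setminus V_t$.

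A \emph{draft} at $t$ is a partition of $V_t$ together with a declared size $s(D)\in\{1,\dots,n\}$ for each part $D$, such that $s(D)=|D|$ whenever $D\cap X_t=\emptyset$. Its \emph{value} is the sum of $2w_{uv}/s(D)$ over all parts $D$ and all edges $\{u,v\}\in E(D)\setminus E(X_t)$. Its \emph{signature} is the set of triples $(D\cap X_t,\,|D\setminus X_t|,\,s(D))$ for the parts that meet $X_t$. There are $n^{O(\omega)}$ signatures. At the root, drafts are coalition structures and value is welfare.

We generate drafts at $t$ from those kept at its children as follows, and keep one of largest value for each signature that occurs.
\begin{description}
\item[Leaf node.] Take the empty draft.
\item[Introduce node for $v$.] Add $v$ to a part that meets the child's bag, or create the part $\{v\}$ with any declared size. The value does not change, as all neighbors of $v$ in $V_t$ lie in $X_t$.
\item[Forget node for $v$.] Let $D$ be the part containing $v$. Discard the draft if $D\cap X_t=\emptyset$ and $|D|\ne s(D)$. Otherwise retain it. Its value changes by the sum of $2w_{uv}/s(D)$ over the neighbors $u$ of $v$ in $D\cap X_t$.
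\item[Join node.] Take one draft from each child such that the two induce the same partition of $X_t$ with the same declared sizes. Unite the parts that share a vertex. The values add, as the two sides are disjoint and nonadjacent outside $X_t$.
\end{description}
Each step yields a draft. Whether a step is allowed, the new signature, and the change in total value depend only on the old signatures and the choice made.

By Property~\ref{prop:conn}, some optimal coalition structure $\cC^*$ has only connected coalitions. Restrict it to $V_t$, and declare the true sizes. A connected coalition that meets $V_t$ but not $X_t$ lies inside $V_t$. Hence the restriction is a draft, and it arises from the restrictions at the children by one of the steps above. By induction, each node keeps a draft with the same signature as this restriction and at least the same value. In particular, the draft kept at the root is optimal.

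Each node takes $n^{O(\omega)}$ operations. After scaling by $n!$, all values are integers of absolute value at most $n!\,n^2W$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMW}
Aghezzaf, E.H., Magnanti, T.L., Wolsey, L.A.: Optimizing constrained subtrees of trees. Math. Program. 71, 113--126 (1995)

\bibitem{ACP}
Arnborg, S., Corneil, D.G., Proskurowski, A.: Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods 8(2), 277--284 (1987)

\bibitem{ABB}
Aziz, H., Brandl, F., Brandt, F., Harrenstein, P., Olsen, M., Peters, D.: Fractional hedonic games. ACM Trans. Econ. Comput. 7(2) (2019)

\bibitem{AGG}
Aziz, H., Gaspers, S., Gudmundsson, J., Mestre, J., T\"aubig, H.: Welfare maximization in fractional hedonic games. In: IJCAI 2015, pp. 461--467 (2015)

\bibitem{BEW}
B\'ar\'any, I., Edmonds, J., Wolsey, L.A.: Packing and covering a tree by subtrees. Combinatorica 6(3), 221--233 (1986)

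\bibitem{BCC}
Bazgan, C., Casel, K., Cazals, P.: Dense graph partitioning on sparse and dense graphs. In: SWAT 2022. arXiv:2107.13282

\bibitem{Bil}
Bil\`o, V.: Almost tight bounds for the price of stability of some simple fractional hedonic games. arXiv:2612.44645

\bibitem{BFF}
Bil\`o, V., Fanelli, A., Flammini, M., Monaco, G., Moscardelli, L.: Nash stable outcomes in fractional hedonic games: Existence, efficiency and computation. J. Artif. Intell. Res. 62, 315--371 (2018)

\bibitem{CFK}
Cygan, M., Fomin, F.V., Kowalik, \L., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)

\bibitem{DBM}
Darlay, J., Brauner, N., Moncel, J.: Dense and sparse graph partition. Discrete Appl. Math. 160, 2389--2396 (2012)

\bibitem{Die}
Diestel, R.: Graph Theory, 5th edn. Springer (2017)

\bibitem{DG}
Dr\`eze, J.H., Greenberg, J.: Hedonic coalitions: Optimality and stability. Econometrica 48(4), 987--1003 (1980)

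\bibitem{Fra}
Frank, A.: Some polynomial algorithms for certain graphs and hypergraphs. In: Proc. Fifth British Combinatorial Conference, pp. 211--226 (1976)

\bibitem{HIO}
Hanaka, T., Ikeyama, A., Ono, H.: Maximizing utilitarian and egalitarian welfare of fractional hedonic games on tree-like graphs. arXiv:2310.05139 (2023)

\bibitem{HIO2}
Hanaka, T., Ikeyama, A., Ono, H.: Tight bounds for the price of stability of simple symmetric fractional hedonic games. arXiv:2612.33066

\bibitem{HT}
Hopcroft, J., Tarjan, R.: Algorithm 447: Efficient algorithms for graph manipulation. Commun. ACM 16(6), 372--378 (1973)

\bibitem{MHC}
Ma, J., Hu, M., Chen, Y., Lin, G., Zhang, A.: Approximation algorithms for social welfare maximization in fractional hedonic games. arXiv:2612.43830

\end{thebibliography}
\end{document}
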